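\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\cov}{{\rm Cov}}
\newcommand{\toP}{\stackrel{\P}{\longrightarrow}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{On the concentration of maxima of arbitrary functions\\ of Gaussian arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
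\maketitle

\begin{abstract}
Kartsioukas, Gao and Stoev used rates of concentration of Gaussian maxima to prove uniform relative stability for certain monotone and even functions of Gaussian arrays. We consider arbitrary measurable functions of jointly Gaussian blocks of arbitrary finite dimensions, and show that the linear functions decide the matter. If all standardized linear statistics of the blocks have uniformly relatively stable maxima, then so do all statistics with standard Normal marginals, or with a common Weibull-type marginal. For Normal marginals, every uniform rate $o((\log n)^{-\theta})$ with $0\le\theta<1$ also passes from linear to arbitrary statistics, and we characterize it by an eigenvalue condition. At the endpoint rate $1/\log n$, our necessary and sufficient conditions differ. We obtain two dimension-free inequalities for events determined by the blocks. One is a sharp comparison that joins Borell's noise stability theorem to the Gaussian Brascamp--Lieb inequality for events. The other is a quantitative second Borel--Cantelli lemma.
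\end{abstract}

\section{Introduction}

Take independent standard Normal variables $Z_1,Z_2,\dots$, and put $u_x:=\Phi^{-1}(1-1/x)$ and $[p]:=\{1,\dots,p\}$. The classical Gumbel limit shows that
\begin{equation}\label{e:iid}
(\log p)^{\theta}\Big(\frac1{u_p}\max_{i\in[p]}Z_i-1\Big)\toP0,\quad\text{as }p\to\infty,
\end{equation}
precisely when $\theta<1$. The case $\theta=0$ is the relative stability of \citet{Gn}.

A dependent array is \emph{uniformly relatively stable} (URS) if relative stability holds along every sequence of growing index sets. This notion was introduced by \citet{GS}, who showed that it produces a phase transition in sparse support recovery and characterized it for Gaussian arrays $\{\epsilon_p(i)\}$. Subsequently, \citet{KGS} bounded the rate of concentration and deduced URS for arrays $f(\epsilon_p(i))$, where $f$ is smooth and either monotone, or even and monotone on $(0,\infty)$.

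The shape of $f$ is essential to their argument, since it makes the largest $f(\epsilon_p(i))$ a function of the largest or the smallest $\epsilon_p(i)$. A general function takes its large values on an arbitrary small set, and the Gaussian extremes say nothing about visits to that set. Moreover, a statistic is usually computed from many variables, and different statistics may share some of them. Suppose therefore that each $\epsilon_p(i)$ is a Gaussian \emph{vector}, which we call a block. We ask the following question.

\begin{quote}
\emph{If all linear statistics of the blocks have uniformly concentrated maxima, is the same true of all statistics of the blocks, and at the same rate?}
\end{quote}

For statistics with standard Normal marginals, we show that the answer is yes throughout the range $0\le\theta<1$ of \eqref{e:iid}. Regress one variable from the Gaussian span of a row separately on $n$ of its blocks, and let $\omega(n)$ be the supremum of the average of the $n$ coefficients of determination. By Theorem \ref{t:main}, the uniform version of \eqref{e:iid} holds for all linear statistics if and only if it holds for all statistics with standard Normal marginals, and both are equivalent to
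$$
\omega(n)=o\big((\log n)^{-\theta}\big).
$$
The functions need only be measurable, they may vary with $i$ and $p$, and the dimensions of the blocks may grow arbitrarily fast.

Two families of inequalities were available for this problem. The noise stability theorem of \citet{Bo}, and its extensions to several sets by \citet{IM}, \citet{Ne} and \citet{Le}, are effective when the canonical correlations between blocks are small. The Gaussian form of the inequality of \citet{BL} (see \citealp{CDP}, and \citealp{Fi} for independent coordinates) allows overlapping blocks, but it yields relative stability only when $\omega(n)=n^{-1+o(1)}$. Neither covers blocks that overlap and also have long-range dependence (see Example \ref{ex:network}). Theorem \ref{t:comp} is a sharp two-parameter comparison that handles both features together. For rates, we need a second inequality, Theorem \ref{t:BC}, which accounts for all scales of dependence at once. To our knowledge, both are new. Their proofs follow the heat flow scheme of \citet{MN} and \citet{Le}, and our contribution is to find the functions to which the scheme is applied.

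Extremes of non-monotone functions of \emph{stationary} Gaussian sequences were studied by \citet{SH} and \citet{BD}. These works give distributional limits, the latter under covariance decay close to the condition of \citet{Be}. Our conclusions concern concentration only, but they require no stationarity and allow arbitrarily slow decay.

\medskip
\emph{Outline.} Section \ref{s:review} describes the statistical motivation and fixes the definitions. The sharp comparison is stated and proved in Section \ref{s:comp}. Section \ref{s:main} presents the main theorem, examples, and consequences for other marginal distributions. The remaining proofs are collected in Section \ref{s:proofs}.

\section{Functions of Gaussian blocks and high-dimensional inference}\label{s:review}

\subsection{Support recovery with non-linear statistics}\label{s:support}

Suppose that one observes $x_p(i)=\mu_p(i)+\eta_p(i)$, $i\in[p]$, where each error $\eta_p(i)$ is standard Normal. Let $\mu_p(i)=\sqrt{2r\log p}$ on a set $S_p$ with $|S_p|\sim p^{1-\beta}$, $0<\beta<1$, and let $\mu_p(i)=0$ elsewhere. If $r>(1+\sqrt{1-\beta})^2$, the union bound shows that thresholding at $\sqrt{2\log p}$ recovers $S_p$ with probability tending to one. On the other hand, no threshold, even a data-dependent one, recovers $S_p$ unless
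\begin{equation}\label{e:sep}
\sqrt{2r\log p}>\max_{i\notin S_p}\eta_p(i)+\max_{i\in S_p}\big(-\eta_p(i)\big).
\end{equation}
When the errors and their negatives are URS, the right-hand side is $(1+\sqrt{1-\beta}+o_P(1))\sqrt{2\log p}$, so thresholding fails for $r<(1+\sqrt{1-\beta})^2$. This is the phase transition of \citet{GS}.

Normal marginals often arise by converting a non-linear statistic into a $z$-score. Such scores need not be jointly Gaussian, even when the underlying data are. They are the arrays studied here.

\subsection{Subordinated arrays and their dependence profile}

\begin{definition}
A \emph{Gaussian block array} is a family $\cE=\{\epsilon_p(i),\ i\in[p],\ p\in\N\}$ of centered random vectors of arbitrary finite dimensions, none almost surely zero, that are jointly Gaussian for each $p$. It is \emph{scalar} if every block is a single standard Normal variable.

An array $\cH=\{\eta_p(i)\}$ is \emph{subordinated} to $\cE$, with marginal $F$, if $\eta_p(i)=f_{p,i}(\epsilon_p(i))$ for real Borel functions $f_{p,i}$ and each $\eta_p(i)$ has distribution function $F$. It is \emph{linear} if the $f_{p,i}$ are linear and $F=\Phi$.
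\end{definition}

Write $M_{S_p}:=\max_{i\in S_p}\eta_p(i)$ and $v_x:=F^{\leftarrow}(1-1/x)$ for real $x>1$.

\begin{definition}
The array $\cH$ is URS if $M_{S_p}/v_{|S_p|}\to1$ in probability for all deterministic $S_p\subset[p]$ with $|S_p|\to\infty$. When $F=\Phi$, we say that $\cH$ is URS($\theta$) if, for all such sequences,
$$
(\log|S_p|)^{\theta}\Big(\frac{M_{S_p}}{u_{|S_p|}}-1\Big)\toP0 .
$$
\end{definition}

Our inequalities concern $n$ blocks from one row, and it is convenient to state them geometrically. Realize the blocks as linear images of a standard Gaussian vector $g$ in $\R^d$. The linear statistics of block $i$ are then the variables $\langle g,w\rangle$, where $w$ ranges over a non-zero subspace $H_i\subset\R^d$. Let $P_i$ be the orthogonal projection onto $H_i$. The events determined by block $i$ are those of the form $\{P_ig\in A\}$ with $A$ Borel, and we call them \emph{$H_i$-events}. Below, $|\cdot|$ denotes the Euclidean norm of a vector and $\|\cdot\|$ the operator norm.

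\begin{definition}
The \emph{dependence profile} of $H_1,\dots,H_n$ is
\begin{equation}\label{e:omega}
\omega(j):=\max_{|S|=j}\frac1j\Big\|\sum_{i\in S}P_i\Big\|=\max_{|S|=j}\ \max_{|e|=1}\ \frac1j\sum_{i\in S}|P_ie|^2,\qquad j\in[n].
\end{equation}
For a block array, $\omega_\cE(j)$ is the supremum of $\omega(j)$ over the rows $p\ge j$, and
$$
\kappa_\cE(n):=\sum_{j=1}^n\frac{\omega_\cE(j)}{j}.
$$
\end{definition}

Clearly $\omega(1)=1$. Removing the smallest term cannot lower an average, so $\omega$ and $\omega_\cE$ are non-increasing. Also, for every unit vector $e$,
\begin{equation}\label{e:order}
\text{the $j$-th largest of }|P_1e|^2,\dots,|P_ne|^2\text{ is at most }\omega(j).
\end{equation}
For scalar blocks, $\|\sum_{i\in S}P_i\|$ is the top eigenvalue of the correlation matrix of the variables indexed by $S$.

\section{On the least favorable functions}\label{s:comp}

Here we compare arbitrary events with a model having two kinds of dependence: a common factor of variance $\tau$, and groups of $k$ identical variables. The comparison turns out to hold exactly when a corresponding bound holds for the variances of linear statistics. Throughout, $Z$ is standard Normal and $\phi$ is its density.

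\begin{theorem}\label{t:comp}
Let $H_1,\dots,H_n$ be non-zero subspaces of $\R^d$, let $0\le\tau<1$, and let $k\ge1$ be real. The following are equivalent.
\begin{itemize}
\item[(i)] For all $w_i\in H_i$,
\begin{equation}\label{e:dom}
\Big|\sum_iw_i\Big|^2\le\tau\Big(\sum_i|w_i|\Big)^2+(1-\tau)k\sum_i|w_i|^2 .
\end{equation}
\item[(ii)] For all $H_i$-events $B_i$ and all $a_i\ge0$, with $b_i:=\Phi^{-1}(\P(B_i))\in[-\infty,\infty]$,
\begin{equation}\label{e:comp}
\E\prod_{i=1}^n(a_i+\one_{B_i})^{1/k}\le\E\prod_{i=1}^n\left(a_i+\Phi\Big(\frac{b_i-\sqrt\tau Z}{\sqrt{1-\tau}}\Big)\right)^{1/k}.
\end{equation}
\item[(iii)] Inequality \eqref{e:comp} holds whenever all $a_i=0$ and all the $H_i$-events $B_i$ are half-spaces.
\end{itemize}
\end{theorem}

We use the following monotonicity principle. It is due to \citet{MN} for two sets, and to \citet{Ne} and \citet{Le} in greater generality. We include a proof of the form that we need.

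\begin{lemma}\label{l:flow}
Let $J$ be continuous on $[0,1]^n$ and $C^2$ on $(0,1)^n$. Suppose that
\begin{equation}\label{e:hess}
\sum_{i,j}\partial_{ij}J(x)\langle w_i,w_j\rangle\le0\quad\text{for all }x\in(0,1)^n\text{ and }w_i\in H_i .
\end{equation}
Then $\E J(\one_{A_1},\dots,\one_{A_n})\le J(\P(A_1),\dots,\P(A_n))$ for all $H_i$-events $A_i$.
\end{lemma}

\begin{proof}
Since $H_i\ne\{0\}$ and $J$ is continuous, we may assume by approximation that $0<\P(A_i)<1$. Let $g=W_1$, where $W$ is a Brownian motion in $\R^d$ with natural filtration $(\mathcal F_t)$, and put $x_i(t):=\P(A_i\mid\mathcal F_t)$. For $t<1$, this is a smooth function of $(t,P_iW_t)$ with values in $(0,1)$. Hence $dx_i(t)=\langle w_i(t),dW_t\rangle$ with $w_i(t)\in H_i$. By It\^o's formula and \eqref{e:hess}, $J(x(t))$ is a local supermartingale on $[0,1)$. It is bounded, so $\E J(x(t))\le J(x(0))$. As $t\uparrow1$, we have $x_i(t)\to\one_{A_i}$ almost surely, and bounded convergence gives the claim.
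\end{proof}

\begin{proof}[Proof of Theorem \ref{t:comp}]
\emph{(i) implies (ii).} By continuity, we may assume that all $a_i>0$. For $b\in\R^n$, set
$$
s:=\sqrt{1-\tau},\qquad y_i:=\frac{b_i-\sqrt\tau Z}{s},\qquad \Pi:=\prod_i(a_i+\Phi(y_i))^{1/k},\qquad K(b):=\E\,\Pi .
$$
The function $J(x):=K(\Phi^{-1}(x_1),\dots,\Phi^{-1}(x_n))$ extends continuously to $[0,1]^n$ and equals $\prod_i(a_i+x_i)^{1/k}$ on $\{0,1\}^n$. By Lemma \ref{l:flow}, it suffices to verify \eqref{e:hess}.

Put
$$
c_i:=\frac{\partial\log\Pi}{\partial b_i}=\frac{\phi(y_i)}{ks\,(a_i+\Phi(y_i))}>0,\qquad C:=\sum_ic_i .
$$
Then $\partial c_i/\partial b_i=-y_ic_i/s-kc_i^2$. All these quantities are bounded, which justifies the differentiations and the integration by parts below. The first two derivatives of $\Phi^{-1}$ at $x_i=\Phi(b_i)$ are $1/\phi(b_i)$ and $b_i/\phi(b_i)^2$. Thus, after replacing $w_i$ by $\phi(b_i)w_i$, the left-hand side of \eqref{e:hess} becomes
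\begin{align}
\Delta&:=\sum_{i,j}\partial_{ij}K(b)\langle w_i,w_j\rangle+\sum_ib_i\,\partial_iK(b)|w_i|^2\nonumber\\
&=\E\left[\Pi\left(\Big|\sum_ic_iw_i\Big|^2-k\sum_ic_i^2|w_i|^2+\sum_i\Big(b_i-\frac{y_i}s\Big)c_i|w_i|^2\right)\right].\label{e:Delta}
\end{align}
On functions of $(y_1,\dots,y_n)$ we have $\partial/\partial Z=-\sqrt\tau\sum_j\partial/\partial b_j$. Gaussian integration by parts therefore gives
$$
\E[\sqrt\tau Z\,\Pi c_i]=-\tau\,\E\Big[\Pi c_i\Big(C-\frac{y_i}s-kc_i\Big)\Big].
$$
Since $b_i-y_i/s=\sqrt\tau Z-\tau y_i/s$, it follows that
$$
\E\Big[\Pi c_i\Big(b_i-\frac{y_i}s\Big)\Big]=-\tau\,\E[\Pi c_i(C-kc_i)].
$$
Substitute this into \eqref{e:Delta}, and apply \eqref{e:dom} to the vectors $c_iw_i$:
\begin{align*}
\Delta&=\E\left[\Pi\left(\Big|\sum_ic_iw_i\Big|^2-(1-\tau)k\sum_ic_i^2|w_i|^2-\tau C\sum_ic_i|w_i|^2\right)\right]\\
&\le\tau\,\E\left[\Pi\left(\Big(\sum_ic_i|w_i|\Big)^2-C\sum_ic_i|w_i|^2\right)\right].
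\end{align*}
The last expression is non-positive by the Cauchy--Schwarz inequality.

\medskip
It is clear that (ii) implies (iii).

\medskip
\emph{(iii) implies (i).} By continuity, assume that all $w_i\ne0$. We may also assume that $w:=\sum_iw_i\ne0$. Let $D^2$ be the right-hand side of \eqref{e:dom}, and put $e:=w/|w|$, $e_i:=w_i/|w_i|$ and $r_i:=\langle e,e_i\rangle$. For large $t$, take $B_i:=\{\langle g,e_i\rangle\le1-tr_i\}$. Every $B_i$ occurs when $|g+te|\le1$. Hence the left-hand side of \eqref{e:comp} is at least $c_d\exp(-(t+1)^2/2)$, where $c_d>0$ depends only on $d$.

Since $\Phi(-y)\le\exp(-y_+^2/2)$, the right-hand side is at most $(2\pi)^{-1/2}\int\exp(-Q(z)/2)\,dz$, where
$$
Q(z):=z^2+\frac1{(1-\tau)k}\sum_i(tr_i-1+\sqrt\tau z)_+^2 .
$$
Using $\sum_i|w_i|r_i=|w|$ and the Cauchy--Schwarz inequality, we get
$$
t|w|-\sum_i|w_i|\le\sqrt\tau|z|\sum_i|w_i|+\sum_i|w_i|(tr_i-1+\sqrt\tau z)_+\le D\sqrt{Q(z)} .
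$$
So $Q(z)\ge\max(z^2,R^2)$ with $R:=(t|w|-\sum_i|w_i|)/D>0$, and (iii) yields
$$
c_d\exp(-(t+1)^2/2)\le(R+1)\exp(-R^2/2).
$$
Letting $t\to\infty$ gives $|w|\le D$.
\end{proof}

Taking $a_i=0$ and $B_i=\{\eta_i\le x\}$ gives a statement about maxima.

\begin{corollary}\label{c:comp}
Assume \eqref{e:dom}, and let each $\eta_i=f_i(P_ig)$ be standard Normal. Then $\max_{i\in[n]}\eta_i$ stochastically dominates
$$
\sqrt\tau Z+\sqrt{1-\tau}\,M^*_{n/k},
$$
where $M^*_{n/k}$ is independent of $Z$ and has distribution function $\Phi^{n/k}$.
\end{corollary}

When $k$ is an integer dividing $n$, the bound is attained. Indeed, for independent standard Normal $Z,Z_1,Z_2,\dots$, the scalar blocks $\eta_i=\sqrt\tau Z+\sqrt{1-\tau}Z_{\lceil i/k\rceil}$ satisfy \eqref{e:dom}.

\begin{remark}[The known cases]
For $k=1$, condition \eqref{e:dom} says that all canonical correlations between distinct blocks are at most $\tau$. Inequality \eqref{e:comp} is then a form of the noise stability theorems of \citet{Bo}, \citet{IM}, \citet{Ne} and \citet{Le}. For $\tau=0$, the condition says that $\|\sum_iP_i\|\le k$, and \eqref{e:comp} is the Gaussian Brascamp--Lieb inequality for two-valued functions. The new range is $\tau>0$ and $k>1$.
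\end{remark}

\begin{remark}[Relation to the profile]
Suppose that $\omega(m)<1/2$ for some $m\le n$. Given a unit vector $e$, separate the $m$ largest of the $|P_ie|$ from the others. By \eqref{e:omega} and \eqref{e:order},
$$
\sum_i\langle w_i,e\rangle\le\sqrt{m\,\omega(m)}\Big(\sum_i|w_i|^2\Big)^{1/2}+\sqrt{\omega(m)}\sum_i|w_i| .
$$
Thus \eqref{e:dom} holds with $\tau=2\omega(m)$ and $k=m\tau/(1-\tau)$. Consequently, Corollary \ref{c:comp} and the union bound already show that $\omega_\cE(n)\to0$ implies URS for all subordinated arrays with Normal marginals. This argument uses a single value of the profile. For the rates in the next section, we use all of them.
\end{remark}

\section{Rates of uniform relative stability for arbitrary functions}\label{s:main}

\subsection{Normal marginals}

We can now state our answer to the question in the introduction.

\begin{theorem}\label{t:main}
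Let $\cE$ be a Gaussian block array and let $0\le\theta<1$. The following are equivalent.
\begin{itemize}
\item[(a)] Every linear array subordinated to $\cE$ is URS$(\theta)$.
\item[(b)] Every array subordinated to $\cE$ with standard Normal marginals is URS$(\theta)$.
\item[(c)] $\omega_\cE(n)=o((\log n)^{-\theta})$, as $n\to\infty$.
\end{itemize}
If $\cE$ is scalar, these conditions hold if and only if $\cE$ itself is URS$(\theta)$.
\end{theorem}

The main ingredient is the next inequality, which makes no assumption on the dependence. It bounds how large the expected number of events must be before one of them is likely to occur.

\begin{theorem}\label{t:BC}
Let $H_1,\dots,H_n$ be non-zero subspaces of $\R^d$ with profile $\omega$. Put
$$
\kappa:=\sum_{j=1}^n\frac{\omega(j)}j\ge1,\qquad \kappa^*:=\big(\sqrt\kappa+\sqrt{1+\log\kappa}\big)^2\le4\kappa .
$$
Then, for all $H_i$-events $A_i$ and all $\alpha>0$,
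\begin{equation}\label{e:BC}
\P\Big(\bigcap_{i=1}^nA_i^c\Big)\le\Big(1+e^{-(1+\alpha)\kappa^*}\sum_{i=1}^n\P(A_i)\Big)^{-\alpha}.
\end{equation}
\end{theorem}

Both theorems are proved in Section \ref{s:proofs}. We first draw some consequences.

\begin{corollary}\label{c:rate}
Let $\cH$ be subordinated to $\cE$ with any marginal $F$. If $S_p\subset[p]$, $n=|S_p|$ and $1\le L<n$, then
\begin{equation}\label{e:bracket}
\P(M_{S_p}<v_{n/L})\le\frac{e^{8\kappa_\cE(n)}}L\qquad\text{and}\qquad\P(M_{S_p}>v_{nL})\le\frac1L .
\end{equation}
If $F=\Phi$, $\omega_\cE(j)\to0$ and $n=|S_p|\to\infty$, then
\begin{equation}\label{e:rate}
\frac{M_{S_p}}{u_n}-1=O_P\Big(\frac{\kappa_\cE(n)}{\log n}\Big).
\end{equation}
\end{corollary}

\begin{proof}
We have $\P(\eta_p(i)>v_x)\le1/x\le\P(\eta_p(i)\ge v_x)$. The first bound in \eqref{e:bracket} follows from \eqref{e:BC} with $\alpha=1$ and $A_i=\{\eta_p(i)\ge v_{n/L}\}$, $i\in S_p$. The second is the union bound.

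The Normal hazard rate at $u$ is at least $u$, so
\begin{equation}\label{e:quant}
0\le u_y-u_x\le\frac{\log(y/x)}{u_x},\qquad 2<x\le y .
\end{equation}
If $\omega_\cE(j)\to0$, then $\kappa_\cE(n)=o(\log n)$. Fix $t>8$ and take $L=\exp(t\kappa_\cE(n))=n^{o(1)}$. By \eqref{e:quant} and $u_x^2\sim2\log x$, both $u_{n/L}/u_n$ and $u_{nL}/u_n$ are eventually within $t\kappa_\cE(n)/\log n$ of $1$. Since $\kappa_\cE(n)\ge1$, the two probabilities in \eqref{e:bracket} add up to at most $2e^{8-t}$. As $t$ is arbitrary, \eqref{e:rate} follows.
\end{proof}

\begin{remark}[Sharpness of Theorem \ref{t:BC}]
As $\kappa\to\infty$ we have $\kappa^*\sim\kappa$. Taking $\alpha$ small, we see that some $A_i$ occurs with probability tending to one if $\sum_i\P(A_i)\ge e^{c\kappa}$ for a fixed $c>1$. This fails for every $0<c<1$. For standard Normal variables $X_i$ with a fixed common correlation $\tau\in(0,1)$, we have $\kappa=\tau\log n+O(1)$ and $\max_iX_i=(1+o_P(1))\sqrt{2(1-\tau)\log n}$. Events $\{X_i>x\}$ with total probability $e^{c\kappa}$ have $x\sim\sqrt{2(1-c\tau)\log n}$, so with probability tending to one none of them occurs.
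\end{remark}

\begin{remark}[The endpoint]\label{r:end}
If $\sum_j\omega_\cE(j)/j<\infty$, then \eqref{e:rate} gives the iid rate $O_P(1/\log n)$ for all subordinated arrays with Normal marginals. Conversely, this rate for all linear arrays and all growing subsets forces $\omega_\cE(n)=O(1/\log n)$, as shown at the end of Section \ref{s:proofs}. We have not closed the gap between these conditions. In particular, we do not claim the equivalence of (a) and (b) at the rate $O_P(1/\log n)$.
\end{remark}

\begin{example}\label{ex:scalar}
\emph{Scalar arrays.}
Let $\cE$ be scalar. By Theorem \ref{t:main} with $\theta=0$, the condition $\omega_\cE(n)\to0$ is equivalent to URS, and hence to the uniformly decreasing dependence condition of \citet{GS}.

Let $N(\tau)$ be the supremum, over $p$ and $i$, of the number of $l\in[p]$ with $|\cov(\epsilon_p(i),\epsilon_p(l))|>\tau$. Bounding the top eigenvalue by the largest absolute row sum gives $j\omega_\cE(j)\le\int_0^1\min(N(\tau),j)\,d\tau$. Summing over $j$, we obtain
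\begin{equation}\label{e:entropy}
\kappa_\cE(n)\le2+\int_0^1\log\min(N(\tau),n)\,d\tau .
\end{equation}
For every $\tau\in(0,1)$, the right-hand side is at most $2+\tau\log n+\log N(\tau)$. Thus \eqref{e:rate} extends the rate $\tau+(1+\log N(\tau))/\log n$ of \citet[Theorem 4.1]{KGS} to arbitrary functions with Normal marginals, and refines it to an integral. The one difference is that our $N(\tau)$ also counts negative correlations, since the functions may change signs.
\end{example}

\begin{example}\label{ex:log}
\emph{Logarithmic covariance decay.}
Let $\cE$ be scalar, and suppose that, after a permutation of each row,
$$
|\cov(\epsilon_p(i),\epsilon_p(l))|\le c\,(\log(e+|i-l|))^{-\nu},\qquad\nu>0 .
$$
The row sum bound gives $\omega_\cE(n)=O((\log n)^{-\nu})$. The rate in \eqref{e:rate} is therefore
$$
(\log n)^{-\nu}\ \text{ if }\nu<1,\qquad\frac{\log\log n}{\log n}\ \text{ if }\nu=1,\qquad\frac1{\log n}\ \text{ if }\nu>1 .
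$$
The last case includes power-law decay. For the Gaussian array itself, the general bound of \citet{KGS} gives $(\log n)^{-\nu/(\nu+1)}$ here, and $\log\log n/\log n$ under power-law decay.

By P\'olya's criterion, $\rho(l)=(\log(e+|l|))^{-\nu}$ is an autocovariance. For the corresponding stationary sequence, $\omega_\cE(n)\ge\rho(n)$. So for $0\le\theta<1$, the conditions of Theorem \ref{t:main} hold exactly when $\theta<\nu$. For the maximum of such a Gaussian sequence over an interval, limit laws are known from \citet{MY}; see also \citet{LM}.
\end{example}

\begin{example}\label{ex:window}
\emph{Moving windows.}
Let $(X_i)$ be a stationary standard Gaussian sequence with profile $\omega_X$. Fix $m$, let $\epsilon_p(i)=(X_i,\dots,X_{i+m-1})$, and suppose that the covariance matrix of a window has smallest eigenvalue $\sigma>0$. Write $X_i=\langle g,e_i\rangle$. Then $|P_ie|^2\le\sigma^{-1}\sum_{l=0}^{m-1}\langle e,e_{i+l}\rangle^2$, and therefore
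$$
\omega_X(n)\le\omega_\cE(n)\le\frac m\sigma\,\omega_X(n).
$$
In particular, if the autocovariance tends to zero, however slowly, then every array $f_{p,i}(X_i,\dots,X_{i+m-1})$ with standard Normal marginals is URS.
\end{example}

\begin{example}\label{ex:network}
\emph{Vertex statistics in a weighted network.}
Let $\rho_p(a,b)$ be the correlations of a scalar array $\cE_0$. Give the ordered pairs in $[p]^2$ centered Gaussian weights with
$$
\cov(G_p(a,b),G_p(a',b'))=\rho_p(a,a')\rho_p(b,b').
$$
Let block $i$ consist of all weights incident to vertex $i$, that is, row $i$ and column $i$ of $G_p$. Let $Q_i$ be the rank-one projections associated with row $p$ of $\cE_0$, acting on the span of that row. Then $P_i=Q_i\otimes I+I\otimes Q_i-Q_i\otimes Q_i$, so that $Q_i\otimes I\le P_i\le Q_i\otimes I+I\otimes Q_i$. Hence
$$
\omega_{\cE_0}(n)\le\omega_\cE(n)\le2\,\omega_{\cE_0}(n).
$$
For $0\le\theta<1$, it follows that all arrays of vertex statistics with Normal marginals are URS($\theta$) if and only if $\cE_0$ is.

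Neither known case of Theorem \ref{t:comp} gives this. Any two blocks share a weight, so every pair has largest canonical correlation $1$, and $k=1$ is excluded. If $\cE_0$ is the stationary sequence of Example \ref{ex:log}, then $\tau=0$ requires $k\ge p\rho(p)$. The resulting comparison is with only $O((\log p)^\nu)$ independent variables.
\end{example}

\begin{remark}[Support recovery]
The class of subordinated arrays with Normal marginals is closed under negation. By \eqref{e:sep}, the phase transition of Section \ref{s:support} therefore holds for every such array of errors whenever $\omega_\cE(n)\to0$.
\end{remark}

\subsection{Other marginal distributions}

For the marginals below, we obtain exact conditions. Part (i) includes the $\chi^2$ and generalized Gaussian laws, and part (ii) with $\lambda=1$ is the log-normal law.

\begin{corollary}\label{c:marg}
Let $\cE$ be a Gaussian block array.
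\begin{itemize}
\item[(i)] Suppose that $-\log(1-F(x))\sim cx^\gamma$ as $x\to\infty$, for some $c,\gamma>0$. All subordinated arrays with marginal $F$ are URS if and only if $\omega_\cE(n)\to0$.
\item[(ii)] Let $F$ be the law of $\psi(Z)$, where $\psi(x)=\exp({\rm sign}(x)|x|^\lambda)$ and $0<\lambda<2$. All subordinated arrays with marginal $F$ are URS if and only if $\omega_\cE(n)=o((\log n)^{-\lambda/2})$.
\end{itemize}
If $\cE$ is scalar, then in each case the condition holds if and only if the single array $\{F^\leftarrow(\Phi(\epsilon_p(i)))\}$ is URS.
\end{corollary}

\begin{proof}
Write $n=|S_p|$.

(i) Here $v_x\sim(c^{-1}\log x)^{1/\gamma}$. If $\omega_\cE\to0$, apply \eqref{e:bracket} with $L=e^{8\kappa_\cE(n)}\log n=n^{o(1)}$. Since $v_{n/L}\sim v_n\sim v_{nL}$, this gives URS.

Otherwise, Theorem \ref{t:main} provides a linear array $\{\eta_p(i)\}$ that is not URS, and in the scalar case we may take $\cE$ itself. The union bound excludes upward deviations. So for some $\delta\in(0,1)$ and some growing sets $S_p$, the probability of $M_{S_p}\le(1-\delta)u_n$ does not tend to zero. On this event, the maximum of $F^\leftarrow(\Phi(\eta_p(i)))$ over $S_p$ is at most $((1-\delta)^{2/\gamma}+o(1))v_n$. Hence this transformed array is not URS.

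(ii) The function $\psi$ is continuous and strictly increasing. The arrays with marginal $F$ are thus exactly the arrays $\{\psi(\eta_p(i))\}$, where $\{\eta_p(i)\}$ is subordinated with Normal marginals. Taking logarithms shows that $\psi(M_{S_p})/\psi(u_n)\to1$ in probability if and only if $u_n^\lambda(M_{S_p}/u_n-1)\to0$ in probability. Now apply Theorem \ref{t:main} with $\theta=\lambda/2$.
\end{proof}

So for scalar arrays and these marginals, URS for the monotone transformation implies URS for all measurable transformations with the same distribution.

\begin{remark}[Log-normal arrays]
Under the covariance bound of Example \ref{ex:log}, log-normal arrays are URS when $\nu>1/2$. For $\nu\le1/2$, the exponential of the stationary sequence in that example is not URS. The range $\nu>1/3$ stated in Corollary 4.2 of the arXiv version of \citet{KGS} should therefore read $\nu>1/2$.
\end{remark}

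\section{Technical proofs}\label{s:proofs}

We first prove Theorem \ref{t:BC}, which bounds maxima from below for arbitrary functions. We then construct linear statistics with small maxima, and combine the two results.

\medskip
\textbf{Arbitrary functions.} We shall apply Lemma \ref{l:flow} to $J(x)=(1+\sum_ih(x_i))^{-\alpha}$ for a convex function $h$. The curvature of $h$ must compensate for the dependence, while its slope at the origin determines the bound. The next lemma balances these requirements.

\begin{lemma}\label{l:h}
In the setting of Theorem \ref{t:BC}, there is an increasing homeomorphism $h:[0,1]\to[0,\infty]$, which is $C^2$ with $h''>0$ on $(0,1)$, such that for all $x\in(0,1)$ and $j\in[n]$,
\begin{align}
h(x)&\ge e^{-(1+\alpha)\kappa^*}x,\label{e:h1}\\
(1+\alpha)\,\omega(j)\frac{h'(x)^2}{h''(x)}&\le h(x)+\frac{\omega(j)}{j\kappa}.\label{e:h2}
\end{align}
\end{lemma}

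\begin{proof}
Extend $\omega$ to a continuous non-increasing function on $[0,\infty)$ that is linear between integers, equals $1$ on $[0,1]$, and vanishes on $[n+1,\infty)$. For $\delta\in(0,1)$ and $r>0$, put
$$
q(r):=\max\Big\{\omega\big(r^{-(1-\delta)}\big),\ \min(1,\kappa r^\delta)\Big\}.
$$
This function is continuous and positive, and it equals $1$ for $r\ge1$. Bounding the maximum by the sum and changing variables, we get
$$
\int_0^1q(r)\frac{dr}r\le\frac1{1-\delta}\int_1^\infty\omega(y)\frac{dy}y+\frac1\delta\int_0^1\min(1,\kappa y)\frac{dy}y\le\frac\kappa{1-\delta}+\frac{1+\log\kappa}\delta .
$$
Choose $\delta$ to minimize the right-hand side, which then equals $\kappa^*$. Define
$$
G(r):=\exp\Big(-(1+\alpha)\int_1^rq(y)\frac{dy}y\Big),\qquad I:=\int_0^\infty G(r)\,dr .
$$
Then $1\le G\le e^{(1+\alpha)\kappa^*}$ on $(0,1]$ and $G(r)=r^{-1-\alpha}$ for $r\ge1$, so $1\le I<\infty$. Let $h$ be the inverse of the map $r\mapsto I^{-1}\int_0^rG(y)\,dy$. This map is bounded by $e^{(1+\alpha)\kappa^*}r$, which proves \eqref{e:h1}.

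From $h'=I/G(h)$ we obtain $h''=(1+\alpha)(h')^2q(h)/h>0$. With $r=h(x)$, inequality \eqref{e:h2} therefore reads
$$
\frac{\omega(j)\,r}{q(r)}\le r+\frac{\omega(j)}{j\kappa}.
$$
This is clear if $q(r)\ge\omega(j)$. Suppose that $q(r)<\omega(j)$. Then $\omega(r^{-(1-\delta)})<\omega(j)$, so $r^{1-\delta}<1/j$. Also $q(r)<1$, so $q(r)\ge\kappa r^\delta$. Hence $r/q(r)\le r^{1-\delta}/\kappa<1/(j\kappa)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:BC}]
With $h$ from Lemma \ref{l:h}, put $T(x):=1+\sum_ih(x_i)$ and $J:=T^{-\alpha}$. The function $J$ is continuous on $[0,1]^n$. It equals $1$ at the origin and $0$ at every other vertex. For $x\in(0,1)^n$ and $w_i\in H_i$,
\begin{equation}\label{e:hessJ}
\sum_{i,j}\partial_{ij}J(x)\langle w_i,w_j\rangle=\alpha T^{-\alpha-2}\left((1+\alpha)\Big|\sum_ih'(x_i)w_i\Big|^2-T\sum_ih''(x_i)|w_i|^2\right).
\end{equation}
Choose a unit vector $e$ with $|\sum_ih'(x_i)w_i|=\sum_ih'(x_i)\langle w_i,e\rangle$, and relabel the indices so that $|P_1e|\ge\dots\ge|P_ne|$. By \eqref{e:order}, we have $\langle w_j,e\rangle\le\sqrt{\omega(j)}\,|w_j|$. The Cauchy--Schwarz inequality and \eqref{e:h2} now give
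\begin{align*}
(1+\alpha)\Big|\sum_ih'(x_i)w_i\Big|^2
&\le\Big(\sum_j(1+\alpha)\,\omega(j)\frac{h'(x_j)^2}{h''(x_j)}\Big)\sum_ih''(x_i)|w_i|^2\\
&\le\Big(\sum_jh(x_j)+\sum_j\frac{\omega(j)}{j\kappa}\Big)\sum_ih''(x_i)|w_i|^2\\
&=T\sum_ih''(x_i)|w_i|^2 .
\end{align*}
Thus \eqref{e:hessJ} is non-positive, and Lemma \ref{l:flow} yields
$$
\P\Big(\bigcap_iA_i^c\Big)\le\Big(1+\sum_ih(\P(A_i))\Big)^{-\alpha}.
$$
Together with \eqref{e:h1}, which also holds at $x=0$ and $x=1$, this proves \eqref{e:BC}.
\end{proof}

\textbf{Linear functions.} A large value of the profile provides a common factor, which lowers the maximum of suitable linear statistics.

\begin{proposition}\label{p:linear}
Let $n^{-1}\|\sum_{i=1}^nP_i\|\ge b>0$. There are a set $S\subset[n]$ of size $m\ge nb/4$ and unit vectors $e_i\in H_i$ such that
\begin{equation}\label{e:linear}
\P\Big(\max_{i\in S}\langle g,e_i\rangle\le\sqrt{1-b/2}\;u_{2m}\Big)\ge\frac14 .
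\end{equation}
If the $H_i$ are one-dimensional, the unit vectors $e_i$ may be prescribed.
\end{proposition}

\begin{proof}
Take a unit vector $e$ with $\sum_i|P_ie|^2\ge nb$. Each term is at most $1$, so at least $nb/2$ indices satisfy $|P_ie|^2\ge b/2$. For these indices, let $e_i$ be either of the unit vectors $\pm P_ie/|P_ie|$; in the one-dimensional case, take the prescribed one. At least half of the numbers $r_i:=\langle e_i,e\rangle$ have the same sign. Let $S$ be the corresponding set of indices. Replacing $e$ by $-e$ if necessary, we have $r_i\ge\sqrt{b/2}$ on $S$.

Write $\langle g,e_i\rangle=r_i\langle g,e\rangle+Y_i$ for $i\in S$. The vector $(Y_i)$ is independent of $\langle g,e\rangle$, and each $Y_i$ is centered Gaussian with variance at most $1-b/2$. By the union bound, $\max_{i\in S}Y_i\le\sqrt{1-b/2}\,u_{2m}$ with probability at least $1/2$. Independently, $\langle g,e\rangle\le0$ with probability $1/2$. This proves \eqref{e:linear}.
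\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Assume (c). Since $\sum_{j=2}^nj^{-1}(\log j)^{-\theta}\sim(\log n)^{1-\theta}/(1-\theta)\to\infty$, we have $\kappa_\cE(n)=o((\log n)^{1-\theta})$. Then (b) follows from \eqref{e:rate}. Clearly (b) implies (a). In the scalar case, (a) implies that $\cE$ is URS($\theta$).

Suppose now that (c) fails. Then there are $c>0$, integers $n_l\to\infty$, and sets of $n_l$ blocks in rows $p_l\ge n_l$, to which Proposition \ref{p:linear} applies with $b_l=c(\log n_l)^{-\theta}$. Passing to a subsequence, we may take $p_l$ strictly increasing. Let $S_{p_l}$ be the set given by the proposition and let $m_l$ be its size. Since $n_lb_l/4\le m_l\le n_l$, we have $\log m_l\sim\log n_l$.

Form a linear array that uses the vectors $e_i$ of the proposition on $S_{p_l}$ and arbitrary unit vectors elsewhere. In the scalar case, use $\cE$ itself. For the remaining rows put $S_p=[p]$, so that $|S_p|\to\infty$. By \eqref{e:linear} and \eqref{e:quant}, for large $l$ we have, with probability at least $1/4$,
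\begin{equation}\label{e:last}
\frac{M_{S_{p_l}}}{u_{m_l}}-1\le\Big(1-\frac{b_l}4\Big)\Big(1+\frac{\log2}{u_{m_l}^2}\Big)-1\le-\frac{b_l}4+\frac{\log2}{u_{m_l}^2}.
\end{equation}
As $\theta<1$, the right-hand side multiplied by $(\log m_l)^\theta$ tends to $-c/4$. So this linear array is not URS($\theta$), which completes the proof.
\end{proof}

The same construction gives the necessary condition in Remark \ref{r:end}. If $\omega_\cE(n)\log n$ is unbounded, we can choose $b_l$ with $b_l\log n_l\to\infty$. Again $\log m_l\sim\log n_l$, and \eqref{e:last} rules out the rate $O_P(1/\log m_l)$.

\end{document}
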